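\documentclass[letterpaper,9pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\allowdisplaybreaks

\begin{document}

\title{\large \textbf{Universal Stabilization with Three Records}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent \textbf{Abstract.} In the scalar discrete-time benchmark of Xie and Guo, one feedback law can stabilize every plant of generalized Lipschitz norm below \(3/2+\sqrt2\), and this radius is sharp. Yao recently covered the whole range with six retained records and five auxiliary real scalars, and asked whether six is minimal. We show that three records are enough. Between samples, our controller carries only three genuine records and its last state and input. It computes each input before deleting, in a bounded number of elementary operations. Three is optimal among schemes whose stability follows from the one-step cancellation estimate alone, a class that contains Yao's scheme and ours. With two records, no such scheme exists at any slope above \(5/2\), whatever auxiliary memory it has. Outside this class, we give a second controller for the whole range whose entire memory is four real numbers and 94 bits.

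A controller that does not know its plant must learn from observations. Whatever it learns must be stored, and hardware has a fixed amount of storage. It is therefore natural to ask how much a controller must remember in order to stabilize every plant in a given class, that is, to be a universal stabilizer for the class \cite{ByrnesWillems1984}. The question is most demanding when the class is as large as feedback permits.

Xie and Guo \cite{XieGuo2000} supply a model in which this limit is known exactly. They consider
\begin{equation}\label{eq:plant}
x_{t+1}=f(x_t)+u_t+w_{t+1},\qquad t=0,1,\ldots,
\end{equation}
with real state and input. The function \(f\) is fixed and unknown, and \(|w_t|\le W\) for an unknown finite \(W\). A causal feedback law is a universal stabilizer for a class if \(\sup_t(|x_t|+|u_t|)<\infty\) for every \(f\) in the class, every \(x_0\), and every bounded disturbance. Uncertainty is measured by
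\begin{equation}\label{eq:GL}
\|f\|_{\mathrm{GL}}:=\lim_{\alpha\to\infty}\sup_{x,y\in\mathbb R}\frac{|f(x)-f(y)|}{|x-y|+\alpha}.
\end{equation}
They prove that the open ball of radius \(L^\star=3/2+\sqrt2\) has a universal stabilizer and that no larger ball has one. Following \cite{Yao2026}, we call this ball the Xie--Guo positive regime. Zhang and Guo give an impossibility bound for higher-order plants \cite{ZhangGuo2002}. Liu characterizes the threshold for vector plants through an escape game \cite{Liu2026}. These works place no limit on memory.

The stabilizer of \cite{XieGuo2000} rests on one estimate. Each transition yields a \emph{record}
\begin{equation}\label{eq:record}
(x_i,z_i),\qquad z_i:=x_{i+1}-u_i=f(x_i)+w_{i+1},
\end{equation}
with \emph{location} \(x_i\) and \emph{response} \(z_i\). Let \(\|f\|_{\mathrm{GL}}<L<L^\star\), where we may take \(L\ge2\). By \eqref{eq:GL}, there is a finite \(c\ge0\) with \(|f(x)-f(y)|\le L|x-y|+c\) for all \(x,y\). With \(D:=c+2W\), any two records then satisfy
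\begin{equation}\label{eq:pair}
|z_i-z_j|\le L|x_i-x_j|+D.
\end{equation}
At time \(t\ge1\), the controller chooses a target \(a_t\) and a past record \((x_{i_t},z_{i_t})\), and applies
\begin{equation}\label{eq:control}
u_t=a_t-z_{i_t}.
\end{equation}
Since \(x_{t+1}-a_t=z_t-z_{i_t}\), this gives the \emph{cancellation estimate}
\begin{equation}\label{eq:estimate}
|x_{t+1}-a_t|\le Ld_t+D,\qquad d_t:=|x_t-x_{i_t}|.
\end{equation}
Only the state has to be bounded. Indeed, \(f\) is bounded on bounded sets, so \eqref{eq:plant} then bounds the input.

Xie and Guo cancel the nearest of all past records and aim at the midpoint of the visited range. Sokolov keeps one record in each visited cell of a fixed grid \cite{Sokolov2003}. His storage is finite along each trajectory, but Yao shows that it is not uniformly bounded over the positive regime \cite{Yao2026}. Yao then lets the resolution grow with the visited range. This gives a universal stabilizer with six records and five auxiliary real scalars, or seventeen real numbers in all. To our knowledge, this is the smallest budget obtained so far, and Yao leaves its minimality open.

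We answer this question in three parts. We first show that \eqref{eq:estimate} alone cannot guarantee stability with two records. We then construct a universal stabilizer with three records and eight real numbers in all. Finally, we show that four real numbers suffice if a fixed number of bits may summarize discarded observations.

Records are counted as follows. The \emph{cache} \(\mathcal C_t\) is the set of records carried from time \(t\) to time \(t+1\), with \(\mathcal C_0=\emptyset\). On observing \(x_t\), the controller inserts \((x_{t-1},z_{t-1})\) into \(\mathcal C_{t-1}\), replacing any record at the same location. We call the resulting records \emph{available} and write \(P_t\) for their locations. The controller computes \(u_t\) and deletes records to obtain \(\mathcal C_t\). Yao also inserts before deleting and counts the records after deletion, but he computes the input last. If that order is imposed, each of our deletions can be postponed by one step, and our first controller then has a cache of four.

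\textbf{Record-Count Lower Bound for Cancellation Schemes.} A \emph{\(k\)-record cancellation scheme} is a causal law of the form \eqref{eq:control} that cancels an available record and keeps \(|\mathcal C_t|\le k\). Its target, its choice of record, and its deletions may depend on the entire history. Such a scheme can be run along any real sequence \((x_t)\), with responses \(z_i=x_{i+1}-u_i\). We call it \emph{certified at slope \(L\)} if, for every \(D\ge0\), every sequence satisfying \eqref{eq:estimate} for all \(t\ge1\) is bounded. The state bound in \cite{Yao2026} uses the plant only through \eqref{eq:estimate}. Hence the six-record scheme is certified at every slope below \(L^\star\).

\emph{Theorem 1. No cancellation scheme with at most two records is certified at a slope \(L>5/2\).}

To prove this, we build an unbounded sequence with \(D=0\), starting from \(x_0=0\) and \(x_1=1\). Put
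\[
\delta_t:=\dist(x_t,P_t)\le d_t,\qquad \mu:=\frac{2L+1}{6}>1.
\]
Once the scheme has acted at time \(t\), the set \(P_{t+1}\) is determined and has at most three points. We may take any \(x_{t+1}\) in \(J_t:=[a_t-L\delta_t,a_t+L\delta_t]\).

Call \(t\) \emph{tight} if \(\delta_t>0\) and either \(|P_{t+1}|\le2\) or two adjacent points of \(P_{t+1}\) are exactly \(\delta_t\) apart. Time \(1\) is tight. Time \(t\) is also tight if \(x_t\) is the midpoint of two adjacent points of \(P_t\), because a scheme that retains two points of \(P_t\) retains one of these two. We claim that, from a tight time \(s\), we can either reach a later tight time \(t\) with \(\delta_t\ge\mu\delta_s\) or force \(\delta_t\to\infty\). Repeating this makes \((\delta_t)\), and hence \((x_t)\), unbounded.

Choose the unit of length so that \(\delta_s=1\). At each \(t\ge s\), split \(P_{t+1}\) into clusters by cutting every gap of length at least \(2\mu\). If \(J_t\) contains the midpoint of a cut gap, take it as \(x_{t+1}\). The claim is then proved, so assume that this never happens. All points of \(J_t\) then have their nearest location in one cluster, of diameter \(\omega_t<4\mu\). Take for \(x_{t+1}\) an endpoint of \(J_t\) farthest from the midpoint of that cluster's convex hull. This gives
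\begin{equation}\label{eq:escape}
\delta_{t+1}\ge L\delta_t-\omega_t/2.
\end{equation}
Set \(\bar\delta:=2\mu/(L-1)<4\mu/3\). Then \(\delta_{t+1}-\bar\delta\ge L(\delta_t-\bar\delta)\), so \(\delta_t\to\infty\) as soon as one term exceeds \(\bar\delta\). This happens if at some time
\begin{equation}\label{eq:small}
\delta_t\ge1\quad\text{and}\quad\omega_t\le2\mu,
\end{equation}
because then \(\delta_{t+1}\ge L-\mu=2\mu-1/2>3\mu/2\).

It remains to treat \(\omega_s>2\mu\). In this case \(P_{s+1}\) is a single cluster of three points. Since \(s\) is tight, its gaps are \(1\) and \(b\), with \(1<b<2\mu\). The point \(x_{s+1}\) lies outside \(\conv P_{s+1}\), and \eqref{eq:escape} gives
\[
\delta_{s+1}>L-\tfrac12-\mu=2\mu-1>\mu.
\]
If \(s+1\) is tight, we are done. Otherwise \(P_{s+2}\) has three points, and the location nearest to \(x_{s+1}\) has been deleted. The gap next to \(x_{s+1}\) then has length at least \(\delta_{s+1}+1>2\mu\), so it is cut. Every cluster has at most two points, and \eqref{eq:small} holds at time \(s+1\). This proves Theorem~1.

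We now show that a third record reaches \(L^\star\). Nearest-record cancellation and midpoint targets come from \cite{XieGuo2000}, and tolerances proportional to the current scale come from \cite{Yao2026}. The new ingredient is an interval that lags behind the visited range. Its enlargements are timed so that one stored location moves toward its center.

\textbf{Adaptive Frame.} Define
\begin{equation}\label{eq:constants}
h:=\frac{\sqrt2}{4},\qquad \beta:=\frac1{1+2h}=2-\sqrt2.
\end{equation}
These constants satisfy
\begin{equation}\label{eq:identities}
\Bigl(L^\star-\frac12\Bigr)h=\frac12+h=\frac{L^\star\beta}{2}.
\end{equation}
The controller maintains a closed interval \(I_t=[\ell_t,r_t]\), called the \emph{frame}, with width \(S_t\) and center \(o_t\). Start with \(I_0=\{x_0\}\) and \(u_0=0\). A time \(t\ge1\) is an \emph{enlargement} if at least one of the following holds:
\begin{enumerate}
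\item \(\dist(x_t,I_{t-1})>2hS_{t-1}\);
\item \(x_{t-1}\) and \(x_t\) lie on opposite sides of \(I_{t-1}\), each at distance greater than \(hS_{t-1}\) from it.
\end{enumerate}
At an enlargement, set \(I_t:=\conv(I_{t-1}\cup\{x_{t-1},x_t\})\). Otherwise set \(I_t:=I_{t-1}\). In both cases,
\begin{equation}\label{eq:overhang}
\dist(x_t,I_t)\le2hS_t.
\end{equation}
Apply \eqref{eq:control} with the available record nearest to \(x_t\) and the target
\begin{equation}\label{eq:target}
a_t:=\begin{cases}
o_t+d_t/2,&x_t>r_t,\\
o_t,&x_t\in I_t,\\
o_t-d_t/2,&x_t<\ell_t.
\end{cases}
\end{equation}

\textbf{Deleting Scheme.} Keep the available records located at the endpoints of \(I_t\). Keep also the available record nearest to \(o_t\), and call its location \(q_t\). Delete the rest. Here and above, ties go to the left.

Thus \(|\mathcal C_t|\le3\). At an enlargement, \eqref{eq:overhang} at time \(t-1\) shows that \(x_t\) lies outside \(\conv(I_{t-1}\cup\{x_{t-1}\})\). Hence \(x_t\) is one endpoint of \(I_t\), and by induction the other endpoint is in \(P_t\). At any other time both endpoints are in \(P_t\). Therefore, for \(t\ge1\),
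\begin{equation}\label{eq:locations}
P_{t+1}=\{\ell_t,q_t,r_t,x_t\},\qquad q_t\in I_t.
\end{equation}
The frame needs no storage of its own. Use a left, a middle, and a right slot, which may hold equal records. When a record at \(x_t\) is still awaited, write that location into its slot and fill in the response at the next step. The whole memory consists of these three slots and the pair \((x_t,u_t)\).

\textbf{Universal Stabilization with Three Records.} Our main result is the following.

\emph{Theorem 2. The three-record scheme above is certified at every slope \(L<L^\star\). In particular, it is a universal stabilizer for the Xie--Guo positive regime. It stores eight real numbers, performs a bounded number of arithmetic operations and comparisons per step, and does not depend on \(f\), \(L\), \(c\), or \(W\).}

Only the first assertion needs proof. Let \((x_t)\) satisfy \eqref{eq:estimate}, where we may assume \(2\le L<L^\star\). If there are finitely many enlargements, \eqref{eq:overhang} bounds the state. Suppose that there are infinitely many. The first makes the width positive, and each later one multiplies it by more than \(1+2h\). Thus \(S_t\to\infty\). Fix \(\Lambda\in(L,L^\star)\), and choose \(T\ge1\) with \(S_T>0\) and \(D\le(\Lambda-L)S_T/4\). Then
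\begin{equation}\label{eq:absorbed}
|x_{t+1}-a_t|\le\Lambda\max\{d_t,S_t/4\},\qquad t\ge T.
\end{equation}
We measure the position of the middle record by
\begin{equation}\label{eq:g}
g_t:=\frac{\max\{q_t-\ell_t,\ r_t-q_t\}}{S_t}\in\Bigl[\frac12,1\Bigr].
\end{equation}
The deleting scheme minimizes this ratio over the available locations. In particular, \(g_t\le g_{t-1}\) unless \(t\) is an enlargement. We will show that \(g_t\) falls to \(\beta\) or below, and that the frame then stops growing.

\emph{Step 1: transitions.} A time \(t\) that is not an enlargement is \emph{inner} if \(x_t\in I_t\). If \(x_t\notin I_t\), it is \emph{near} when \(d_t\le hS_t\) and \emph{far} when \(d_t>hS_t\). Far times and enlargements are called \emph{outward}. Take \(t\ge T\) and normalize \(I_t\) to \([0,1]\), scaling \(D\) accordingly. If \(x_t\notin I_t\), reflect so that \(x_t>1\). No argument below depends on how ties are broken.

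Suppose that \(t\) is near. Then \(d_t\le\min\{h,x_t-1\}\), and \eqref{eq:identities} gives
\[
(L-\tfrac12)d_t+D\le(L-\tfrac12)h+(L^\star-L)h=\tfrac12+h.
\]
By \eqref{eq:estimate} and \eqref{eq:target}, \(x_{t+1}\in[-h,1+h+d_t]\). This rules out an enlargement. Since \(1+d_t\le x_t\le1+2h\), each point of this interval outside \([0,1]\) is within \(h\) of \(0\), \(1\), or \(x_t\). Hence \(t+1\) is not outward.

Suppose that \(t\) is inner or an enlargement. Then \(a_t=1/2\) and \(\conv P_{t+1}=[0,1]\). Put \(y:=\dist(x_{t+1},I_t)\). Time \(t+1\) is far if \(h<y\le2h\), an enlargement if \(y>2h\), and not outward otherwise. Since \(\Lambda/4<1/2+h\), an outward step must satisfy, by \eqref{eq:absorbed},
\begin{equation}\label{eq:first}
h<d_{t+1}=y\le\Lambda d_t-\tfrac12.
\end{equation}

Suppose that \(t\) is far, so that \(x_t=1+y\) with \(h<y\le2h\). If \(x_{t+1}\in[-h,1+2h]\), there is no enlargement, and \(x_{t+1}\) lies in \([0,1]\) or within \(h\) of \(0\), \(1\), or \(x_t\). Then \(t+1\) is not outward. Otherwise \(t+1\) is an enlargement.

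It follows that a far time \(t>T\) is preceded by an inner time or an enlargement. By \eqref{eq:first}, it has \(d_t=y\), and so \(a_t=(1+y)/2\). If \(t+1\) is an enlargement, then \(x_{t+1}\) lies outside \([0,1+y]\), at a distance
\begin{equation}\label{eq:second}
e:=d_{t+1}\le\Lambda y-\frac{1+y}{2}\le(1+\sqrt2)y-\frac12.
\end{equation}

\emph{Step 2: bursts are finite.} A \emph{burst} is a maximal block of consecutive outward times. Let \(B_t\) be the length of \(\conv(I_t\cup\{x_t\})\), and put \(\rho_t:=d_t/B_t\in[0,1]\). If \(t>T\) and \(t+1\) is outward, then \eqref{eq:first} and \eqref{eq:second} give
\begin{equation}\label{eq:recursion}
d_{t+1}\le\Lambda d_t-B_t/2,\qquad B_{t+1}=B_t+d_{t+1}.
\end{equation}
This is the growth recursion behind the Xie--Guo constant; compare \cite[Lemma~3.3]{XieGuo2000}. It implies \(\rho_{t+1}\le(2\Lambda\rho_t-1)/(2\Lambda\rho_t+1)\), and therefore
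\begin{equation}\label{eq:drift}
\rho_t-\rho_{t+1}\ge\frac{2\Lambda\rho_t^2-(2\Lambda-1)\rho_t+1}{2\Lambda\rho_t+1}.
\end{equation}
The numerator has discriminant \(4\Lambda^2-12\Lambda+1\), which is negative for \(2\le\Lambda<L^\star\). The right side thus has a positive minimum over \(\rho_t\in[0,1]\). Every burst is therefore finite, and infinitely many bursts contain an enlargement.

From now on, consider only bursts that begin after \(T+1\). By Step~1, the time \(s\) just before such a burst is inner. At that time \(\ell_s,q_s,r_s\) are all available, so \(\rho_s\le g_s/2\). By \eqref{eq:first} and \eqref{eq:identities}, \(\Lambda\rho_s>L^\star\beta/2\). With \eqref{eq:drift}, we obtain
\begin{equation}\label{eq:burst}
g_s>\beta,\qquad \rho_t\le g_s/2\le1/2,
\end{equation}
where the second bound holds at \(s\) and throughout the burst.

\emph{Step 3: an enlargement gives \(g\le2/3\).} Let \(t+1\) be an enlargement in such a burst, and normalize \(I_t\) as before. Up to reflection, there are three cases.

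(a) Time \(t\) is inner or an enlargement. The new frame is \([0,1+y]\), and \(2h<y<1\) by \eqref{eq:first} and \eqref{eq:burst}. The location \(1\) is available, so
\[
g_{t+1}\le\frac1{1+y}<\beta.
\]

(b) Time \(t\) is far and \(x_{t+1}>1+2h\). The new frame is \([0,1+Y]\) with \(Y=y+e\). The location \(1\) is again available, and \eqref{eq:second} gives
\begin{equation}\label{eq:same}
g_{t+1}\le\frac{\max\{1,Y\}}{1+Y},\qquad 2h<Y\le(2+\sqrt2)y-\frac12.
\end{equation}
Since \(y\le2h\), we have \(Y<2\), and so \(g_{t+1}\le2/3\).

(c) Time \(t\) is far and \(x_{t+1}<-h\). The new frame is \([-e,1+y]\), with \(e,y>h\). The location \(q_t\) is available, so
\begin{equation}\label{eq:opposite}
g_{t+1}\le\frac{g_t+\max\{e,y\}}{1+y+e}.
\end{equation}
Write \(\rho:=\rho_{t-1}\le1/2\), and recall that \(I_{t-1}=I_t\). If \(t-1\) is inner, then \(x_{t-1}\in P_t\) is at distance at least \(\rho\) from both endpoints. If \(t-1\) is an enlargement, the location canceled at that time is at distance \(\rho\) from one endpoint, so \(g_{t-1}\le1-\rho\). In both cases \(g_t\le1-\rho\). By \eqref{eq:first}, \(y\le3\rho-1/2\), and hence \(3g_t\le5/2-y\). Since \(1/4\le e\le3y-1/2\),
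\begin{align*}
3(g_t+y)&\le5/2+2y\le2(1+y+e),\\
3(g_t+e)&\le5/2-y+3e\le2(1+y+e).
\end{align*}
Thus \(g_{t+1}\le2/3\) here as well. Consequently, \(g_t\le2/3\) at all sufficiently late times.

\emph{Step 4: the bursts stop.} Take a burst late enough that \(G:=g_s\le2/3\). By \eqref{eq:burst}, \(G=\beta+\theta\) with \(0<\theta<0.1\). At each far time in the burst, \eqref{eq:first}, \eqref{eq:burst}, and \eqref{eq:identities} give
\begin{equation}\label{eq:ysmall}
y\le\frac{L^\star G-1}{2}=h+\frac{L^\star\theta}{2}<\frac12.
\end{equation}
We show by induction that every enlargement \(t+1\) in the burst satisfies
\begin{equation}\label{eq:progress}
g_{t+1}\le\max\{\beta,\ G-0.01\}.
\end{equation}
The induction hypothesis gives \(g_t\le G\). Case (a) is already settled. In case (b), \eqref{eq:same} and \eqref{eq:ysmall} give \(1/\sqrt2<Y<\sqrt2\), so \(g_{t+1}\le\beta\). In case (c), we have \(y-e\le y-h\), while \eqref{eq:second} gives \(e-y\le\sqrt2(y-h)\). Hence \(|e-y|\le L^\star\theta/\sqrt2\le2.1\theta\). By \eqref{eq:opposite},
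\[
G-g_{t+1}\ge\frac{(2G-1)\min\{e,y\}-(1-G)|e-y|}{1+y+e}.
\]
Here \(\min\{e,y\}>h\), and
\[
(2G-1)h\ge0.06+0.7\theta,\qquad (1-G)|e-y|\le0.9\theta.
\]
The numerator is thus at least \(0.04\). The denominator is below \(5/2\), because \(y<1/2\) and \(e<1\). This proves \eqref{eq:progress}.

The ratio \(g_t\) does not increase between enlargements. After at most ten such bursts containing an enlargement, it is therefore at most \(\beta\). By \eqref{eq:burst}, no further burst can begin. This contradicts Step~2 and proves Theorem~2.

\textbf{Universal Stabilization with Four Real Numbers.} Theorem~1 concerns what \eqref{eq:estimate} can guarantee. Its unbounded sequence need not come from a fixed plant. For a fixed plant, a deleted observation stays valid, and auxiliary memory can keep a rough copy of it. We show that only two observations then have to be exact.

\emph{Theorem 3. The Xie--Guo positive regime has a universal stabilizer whose entire memory between samples is four real numbers and 94 bits. It performs a bounded number of arithmetic operations and comparisons per step.}

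This controller keeps a frame \(I_t\), its two end records, and a list of four coarse entries. The entries are quantized on a scale that grows with the frame, in the spirit of the zooming quantizers of \cite{BrockettLiberzon2000}. Put \(N=1000\), and let \((p,z)\) be the end record that stayed in place at the latest enlargement. An entry is a pair of integers \((i,j)\) with \(0\le i\le N\) and \(|j|\le4N\). It represents the location in \(I_t\) at distance \(iS_t/N\) from \(p\), with response \(z+jS_t/N\). Start with \(I_0=\{x_0\}\), \(u_0=0\), and all integers zero. Both end records are completed at time \(1\).

At time \(t\ge1\), select the end record or entry nearest to \(x_t\), preferring an end record in a tie. Let \(\zeta_t\) be its response. For this controller, \(t\) is an enlargement if \(\dist(x_t,I_{t-1})>S_{t-1}/4\). In that case set \(I_t:=\conv(I_{t-1}\cup\{x_t\})\), and replace the oldest entry by the displaced end record. Then round all four entries to the nearest values representable in the new frame. At other times keep the frame and the list. In both cases apply \(u_t=o_t-\zeta_t\).

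After an enlargement, the two freed real registers hold \((x_t,u_t)\), which becomes the new end record at the next step. One bit marks this pending record, and one bit tells which end moved last. Each entry takes \(10+13\) bits, for a total of 94. Rounding within a fixed integer range takes a bounded number of comparisons.

As before, it suffices to exclude infinitely many enlargements. If there were infinitely many, then \(S_t\to\infty\). Fix \(\Lambda\in(L,L^\star)\) and consider times so late that
\[
D\le S_t\min\{1/200,\ (\Lambda-L)/5\}.
\]
By \eqref{eq:pair}, the responses of genuine records located in \(I_t\) then differ by at most \(3S_t\). An entry is rounded at most four times. By induction over these roundings, an entry created at a late time never exceeds the range of \(j\), and each rounding changes each coordinate by at most \(S_t/(2N)\). Eventually, then, every entry is within \(2S_t/N\), in both coordinates, of the genuine record it came from.

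Let \(t\) be a late time without enlargement. Write \(b_t\) for the distance from \(x_t\) to the nearest of the six genuine locations behind the end records and the entries. The selected item comes from a genuine location within \(b_t+4S_t/N\) of \(x_t\). Hence \eqref{eq:pair} gives
\begin{equation}\label{eq:coarse}
|x_{t+1}-o_t|\le Lb_t+\frac{14S_t}{N}+D\le L^\star b_t+\frac{S_t}{50}.
\end{equation}
Since \(b_t\le S_t/2\), the right side is below \(3S_t/2\). An enlargement at time \(t+1\) therefore at most doubles the width.

At an enlargement \(t\), the selected item is an exact end record, at distance \(d_t=S_t-S_{t-1}>S_t/5\) from \(x_t\). Thus \(|x_{t+1}-o_t|\le\Lambda d_t\), and consecutive enlargements obey \eqref{eq:recursion} with \(B_t=S_t\). By \eqref{eq:drift}, each run of consecutive enlargements is finite, and \(d_t/S_t\) decreases along it. A late run starts with \(d_t/S_t\le1/2\), so this bound holds at all sufficiently late enlargements.

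After four such enlargements, the six genuine locations are the endpoints of the five latest frames. They divide \(I_t\) into the oldest of these frames and four added pieces. The oldest frame has length at most \((4/5)^4S_t<S_t/2\), and each added piece has length at most \(S_t/2\). At the next time without enlargement, we therefore have \(b_t\le S_t/4\). Since \(L^\star/4+1/50<3/4\), \eqref{eq:coarse} shows that the following time is not an enlargement either. By induction no further enlargement occurs. This contradiction proves Theorem~3.

\textbf{Conclusion.} The record budget for the Xie--Guo positive regime can be lowered from six to three. Three is the exact minimum for cancellation schemes that are certified at every slope below \(L^\star\) and may act before deleting. Some restriction on the controller is needed for any lower bound on records. The 94 bits of Theorem~3 fit into one integer, so that whole controller fits into the five auxiliary scalars allowed in \cite{Yao2026}. Several questions remain. We do not know whether a certified scheme that must delete before acting needs three records or four. Theorem~1 does not cover laws that exploit the joint constraints imposed by several stored responses, and two records might suffice for them without a coarse list. It would also be interesting to know whether the vector thresholds of \cite{Liu2026} can be attained with a cache whose size depends only on the dimension.

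\end{document}
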